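# Identifying Causal Queries over a Markov Equivalence Class by Single Edge Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence relations determine a causal diagram with hidden variables only up to Markov equivalence. A causal query might be identifiable in every diagram of a class and yet take different values in different diagrams. This paper shows that, for discrete variables, this never happens to a well-defined ratio of polynomials in counterfactual probabilities. Such a query is either identifiable in the whole class, by an explicit formula computed from any one of its maximal ancestral graphs, or it ranges over an interval within a single diagram. The proof lifts single edge replacement from graphs to causal models with signed weights. An example shows that the signs cannot be avoided and that the result fails for smooth queries.

## 1 Introduction

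Causal diagrams are the usual language for deciding which causal quantities can be computed from observational data [Pearl, 2000]. When the diagram is known, complete algorithms are available for causal effects and for counterfactual probabilities [Shpitser and Pearl, 2008, Correa et al., 2021].

A diagram learned from independence relations is known only up to Markov equivalence. With hidden variables, an equivalence class is commonly described through its maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002]. Identification in a class then makes two demands [Jaber et al., 2018]. The query must be identifiable in each diagram, and the diagrams must agree on its value.

Complete algorithms for classes have been found for one family of queries at a time: causal effects [Jaber et al., 2019], conditional effects [Jaber et al., 2022], and joint counterfactual probabilities, possibly given factual evidence [Park and Lee, 2026]. For causal effects, the completeness proof of [Jaber et al., 2019] shows that the first demand implies the second. These algorithms do not settle contrasts, ratios, or effects within a stratum defined by counterfactuals. Nor is it enough to test such a query term by term. For example, in the binary diagram $X \to Y$ the difference $P(Y_1>Y_0)-P(Y_1<Y_0)$ is identifiable, although neither term is.

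[Chickering, 1995] proved that equivalent directed acyclic graphs (DAGs) share various properties by checking them across one edge reversal. With similar uses in mind, [Tian, 2005] determined when one edge of a MAG can be replaced without leaving the class, and [Zhang and Spirtes, 2005] proved that such replacements connect all equivalent MAGs. These results concern graphs. To compare causal answers we must carry a *causal model* along the sequence of graphs while keeping the observed distribution fixed. We show that this is impossible in general, but always possible if the model may have negative weights along the way.

Our main result follows from this construction. For every query that is a ratio of polynomials in counterfactual probabilities, identifiability in each diagram implies identifiability in the class, and one explicit construction supplies the formula. We also show that an analogous statement holds for linear models, with no restriction on the query.

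Section 2 explains why all diagrams of a class have to be considered. Section 3 fixes notation and quotes the known theorems that we use. Section 4 states the results, which are proved in the Appendix.

## 2 Confounded Edges in an Equivalence Class

The main result is false if hidden variables are excluded. The effect of $X$ on $Y$ is identifiable in both $X \to Y$ and $X \leftarrow Y$, with different values. This is why a class of DAGs yields a finite list of possible effects [Maathuis et al., 2009]. Adding the MAG $X \leftrightarrow Y$ does not change the situation.

The full class, however, also contains the diagram with both $X \to Y$ and $X \leftrightarrow Y$. In that diagram the effect is not identifiable. A query that *is* identifiable there must take the same value in the two subgraphs. In general, a single edge replacement takes place inside a larger diagram of the same class, and this forces agreement between the two sides. For this reason our classes contain all equivalent diagrams, including those with confounded edges. We assume that there are no selection variables.

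## 3 Notation, Definitions, and Theorems

A *diagram* is a graph on a finite set $V$ with directed and bi-directed edges and no directed cycle. It may contain both $X \to Y$ and $X \leftrightarrow Y$. We write $Pa(S)$, $Sp(S)$ and $An(S)$ for the nodes that are parents, spouses (bi-directed neighbors) and ancestors of some node of $S$. The first two sets may meet $S$, and the third contains it.

A set $S$ is *ancestral* if $An(S)=S$. A *sink* of $S$ is a node of $S$ with no child in $S$. The *districts* of $S$ are its components under the bi-directed edges inside $S$, and $\mathcal D(S)$ is the set of these districts. A set with exactly one district is *connected*.

Two diagrams are *Markov equivalent* if they have the same m-separations. A *class* is the set of all diagrams equivalent to a given one. A path is *inducing* if each internal node is a collider and an ancestor of an endpoint. A diagram is a *MAG* if no node is an ancestor of one of its spouses and the endpoints of every inducing path are adjacent.

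**Theorem 1** [Richardson, 2003] *Let $A,B,Z$ be disjoint and let $S=An(A\cup B\cup Z)$. Form the undirected graph on $S$ that joins two nodes whenever both lie in $D\cup Pa(D)$ for some $D\in\mathcal D(S)$. Then $Z$ m-separates $A$ and $B$ if and only if it separates them in this graph.*

**Theorem 2** [Richardson and Spirtes, 2002] *For each pair $U,W$ linked by an inducing path in a diagram $G$, draw $U\to W$ if $U$ is an ancestor of $W$, and $U\leftrightarrow W$ if neither is an ancestor of the other. The result is a MAG Markov equivalent to $G$.*

A *single edge replacement* exchanges one edge $X\to Y$ with $X\leftrightarrow Y$, in either direction.

**Theorem 3**

1. [Zhang and Spirtes, 2005] *Any two Markov equivalent MAGs are joined by a sequence of single edge replacements through equivalent MAGs.*
2. [Tian, 2005, Theorem 3 and Lemma 1] *Suppose that replacing $X\to Y$ in a MAG $M$ by $X\leftrightarrow Y$ gives an equivalent MAG. Then $M$ has no other directed path from $X$ to $Y$, and $Pa(X)\subseteq Pa(Y)$. Moreover, let $(A_1,\dots,A_k,X)$ be a path in $M$ that avoids $Y$, ends with $A_k\leftrightarrow X$, and has only colliders as internal nodes. Then some $A_i$ is a spouse of $Y$, or all $A_i$ are parents of $Y$.*

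Each variable $v$ has a fixed finite set $\mathcal X_v$ of at least two states. Let $\mathcal X_S=\prod_{v\in S}\mathcal X_v$. We describe mechanisms by response functions [Balke and Pearl, 1994]. Let $\mathcal R_v(G)$ be the set of maps $r_v:\mathcal X_V\to\mathcal X_v$ that depend only on the parents of $v$ in $G$.

**Definition 1 (causal model)** *A* causal model *of $G$ is the law $\mu$ of a random tuple $(R_v)_{v\in V}$, with $R_v\in\mathcal R_v(G)$, that is generated from independent latent variables in such a way that only spouses use a common latent variable. It* induces *the distribution*
$$P_\mu(x)=\mu\{r: r_v(x)=x_v \text{ for all } v\},$$
*which we require to be positive.*

A causal model of $G$ is also one of every diagram containing $G$. A distribution is *faithful* to $G$ if its conditional independences are exactly the m-separations of $G$. Every diagram has a causal model with a faithful distribution. This follows from [Meek, 1995] after each bi-directed edge is replaced by a latent parent.

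**Definition 2 (rational query)** *A* rational query *is a ratio $q=a/b$ of polynomials in the entries of $\mu$. It is* defined *at $\mu$ if $b(\mu)\ne0$.*

A tuple $r$ determines every potential outcome without reference to a diagram. Hence every interventional, counterfactual, nested or path-specific probability is linear in $\mu$. Sums, products and quotients of these are rational queries.

**Definition 3 (identifiable)** *A query is* identifiable in a diagram *if it takes the same value at any two causal models of that diagram that induce the same distribution and at which it is defined. It is* identifiable in a class *if this also holds when the two models belong to different diagrams of the class.*

## 4 Identifying Causal Queries in a Class

We first generate all models of one diagram that induce a given distribution, then pass between diagrams, and finally turn to identification.

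**Definition 4 (signed model)** *A* signed model *of $G$ is a real function $\mu$ on $\prod_v\mathcal R_v(G)$ with total sum one such that*

1. *its margins satisfy $\mu_{A\cup B}=\mu_A\otimes\mu_B$ whenever $A$ and $B$ are disjoint and no bi-directed edge joins them, and*
2. *$P_\mu$ is positive.*

*We write $\mathcal P(G)$ for the set of distributions induced by signed models of $G$.*

Every causal model is a signed model, and rational queries make sense for signed models. Signed hidden variables were used for Bell experiments in [Abramsky and Brandenburger, 2011].

Let $\nu_v$ be the uniform law on $\mathcal R_v(G)$, and let $L_v$ be the space of real functions on $\mathcal R_v(G)$ with sum zero. Put $L_S=\bigotimes_{v\in S}L_v$ and $\Theta_G=\bigoplus_{C\text{ connected}}L_C$. By Lemma 1, the signed models are in one-to-one correspondence with an open set of vectors $\tau=(\tau_C)\in\Theta_G$, through
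$$\mu=\sum_{S\subseteq V}\ \bigotimes_{C\in\mathcal D(S)}\tau_C\ \otimes\ \bigotimes_{v\notin S}\nu_v. \tag{1}$$
We use $\tau$ and $\mu$ interchangeably.

The *c-factor* of a set $S$ [Tian and Pearl, 2002], rescaled for convenience, is
$$Q_S(x)=|\mathcal X_S|\cdot\mu\{r:r_v(x)=x_v\text{ for all }v\in S\}.$$
Define a linear map $\pi_C$ on $L_C$ by $(\pi_C\tau_C)(x)=|\mathcal X_C|\cdot\tau_C\{r:r_v(x)=x_v\text{ for all }v\in C\}$. Then (1) gives
$$Q_S=\sum_{S'\subseteq S}\ \prod_{C\in\mathcal D(S')}\pi_C\tau_C. \tag{2}$$
For connected $C$, the function $Q_C^-=Q_C-\pi_C\tau_C$ involves only those $\tau_D$ with $D\subsetneq C$.

**Definition 5 (intrinsic set)** *A set is* reachable *if it can be obtained from $V$ by repeatedly deleting a sink or passing to a district. A connected reachable set is* intrinsic.

The term comes from [Richardson et al., 2023]. For intrinsic $C$, the formulas of [Tian and Pearl, 2002] express $Q_C$ as a rational function $F_C(P)$ of the induced distribution (Lemma 3).

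Fix linear maps $\sigma_C$, from the functions on $\mathcal X_V$ to $L_C$, such that $\pi_C\sigma_C$ is the identity on the image of $\pi_C$. For positive $P$ and $\eta\in\Theta_G$, define $\tau=\rho_G(P,\eta)$ in order of increasing $|C|$ by
$$\tau_C=\begin{cases}\eta_C+\sigma_C\big(F_C(P)-Q_C^--\pi_C\eta_C\big)&\text{if $C$ is intrinsic,}\\ \eta_C&\text{otherwise,}\end{cases} \tag{3}$$
where $Q_C^-$ is computed from the components of $\tau$ already defined. Thus $\rho_G$ is a polynomial in $\eta$ and in the values of the $F_C(P)$.

**Theorem 4** *Let $P\in\mathcal P(G)$. For every $\eta\in\Theta_G$, $\rho_G(P,\eta)$ is a signed model of $G$ inducing $P$. If $\eta$ already induces $P$, then $\rho_G(P,\eta)=\eta$.*

The next theorem lifts single edge replacement to signed models.

**Theorem 5** *Let $\mathcal C$ be a class.*

1. *All MAGs $M\in\mathcal C$ have the same set $\mathcal P(M)$, and it contains $\mathcal P(G)$ for every $G\in\mathcal C$.*
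2. *Any two signed models of diagrams in $\mathcal C$ that induce the same distribution are joined by a piecewise polynomial path of such models, all inducing that distribution.*

We can now state the main result.

**Theorem 6** *Let $\mathcal C$ be a class, and let $q$ be a rational query that is defined at some causal model of each MAG in $\mathcal C$. Exactly one of the following holds.*

1. *$q$ is identifiable in $\mathcal C$. Moreover, for any MAG $M\in\mathcal C$, any $\eta\in\Theta_M$, and any signed model $\mu$ of a diagram in $\mathcal C$,*
$$q(\mu)=q\big(\rho_M(P_\mu,\eta)\big)$$
*whenever both sides are defined.*
2. *There are a diagram $G\in\mathcal C$ and a distribution $P$ faithful to $G$ such that the values of $q$ at the causal models of $G$ inducing $P$ include a nonempty open interval.*

*In particular, $q$ is identifiable in $\mathcal C$ if and only if it is identifiable in each diagram of $\mathcal C$.*

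The condition that $q$ be defined cannot be dropped.[1] It is automatic for polynomial queries, and for these we may take $\eta=0$. So every identifiable polynomial query is an explicit polynomial in the identifiable c-factors of any one MAG of the class.

---
[1] For two adjacent nodes, let $u$ be the probability that $R_Y$ depends on $X$, and $w$ the probability that $R_X$ depends on $Y$. Then $u/(u+w)$ is identifiable in each diagram but not in the class. It is nowhere defined on $X\leftrightarrow Y$.

---

The proof also gives a test. For $q=a/b$, the first case holds exactly when the rational function
$$\Delta_G(\tau,\eta)=a(\tau)\,b\big(\rho_G(P_\tau,\eta)\big)-b(\tau)\,a\big(\rho_G(P_\tau,\eta)\big) \tag{4}$$
vanishes identically for every $G\in\mathcal C$. We do not claim that this test is efficient.

Theorem 5 fails for ordinary causal models, and Theorem 6 fails without rationality.

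**Theorem 7** *There are a class $\mathcal C$ on eight binary variables and a counterfactual probability $q$ with the following properties.*

1. *For every small $\delta>0$ there is a positive faithful distribution $P$ such that each causal model of a diagram in $\mathcal C$ inducing $P$ has $|q-\frac12|<\delta$ or $|q-\frac14|<\delta$. Both cases occur, but never within the same diagram.*
2. *Some infinitely differentiable function of $\mu$ is identifiable in every diagram of $\mathcal C$ but not in $\mathcal C$.*

Thus the values compatible with a faithful distribution need not fill the interval between the lower and upper bounds. Bounds under Markov equivalence are studied in [Bellot, 2024].

For linear models no signed weights are needed. A *linear model* of $G$ writes each variable as a linear combination of its parents plus an error. The errors have a positive definite covariance matrix, and only the errors of spouses may be correlated. The steps in the next theorem are related to the replacing rule of [Lee and Hershberger, 1990].

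**Theorem 8** *Two linear models of diagrams in $\mathcal C$ with the same observed covariance matrix can be transformed into each other by replacing one equation at a time. Each step preserves that matrix and stays within one diagram of $\mathcal C$. Hence any function of a linear model that is identifiable from the covariance matrix in each diagram of $\mathcal C$ is identifiable in $\mathcal C$.*

## 5 Conclusion

Single edge replacement extends from MAGs to signed causal models. As a consequence, Markov equivalent diagrams cannot disagree about a well-defined rational query that all of them identify, and the common value can be computed from any one MAG. The results for discrete variables assume finite state spaces and positive distributions. Efficient graphical forms of the test (4), and the extension to selection variables, remain open.

## Appendix

The second part of the first lemma is a case of the dimension theorem of [Evans, 2018]. We give a direct proof.

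**Lemma 1** *Equation (1) is a bijection from $\{\tau\in\Theta_G:P_\tau>0\}$ to the signed models of $G$. Every $\tau$ near $0$ is a causal model.*

**Proof:** The functions on $\mathcal R_v(G)$ form the space $\mathbb R\nu_v\oplus L_v$. So every $\mu$ with sum one has a unique expansion $\sum_S\tau_S\otimes\bigotimes_{v\notin S}\nu_v$, with $\tau_S\in L_S$ and $\tau_\emptyset=1$. Its margin on $A$ retains the terms with $S\subseteq A$. Condition 1 of Definition 4 therefore says that $\tau_{A\cup B}=\tau_A\otimes\tau_B$ for all disjoint $A,B$ not joined by a bi-directed edge. This is (1).

Choose a basis of $\Theta_G$ consisting of products $g_j=\bigotimes_{v\in C_j}g_{j,v}$. For each $j$, take a bi-directed spanning tree of $C_j$ and attach an independent uniform sign $\lambda_{j,e}$ to each of its edges $e$. Given the signs, draw the $R_v$ independently with laws
$$\nu_v+\sum_{j:\,v\in C_j}t_{j,v}\,g_{j,v}\prod_{e\ni v}\lambda_{j,e}.$$
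For small numbers $t_{j,v}$ this is a causal model.

Expand the product over $v$ and average over the signs. A term survives only if each index $j$ is used by all nodes of $C_j$ or by none. So $\tau$ is a polynomial in the numbers $t_j=\prod_v t_{j,v}$, equal to $\sum_jt_jg_j$ plus terms of higher degree. Every small vector $(t_j)$ can be attained, and the inverse function theorem completes the proof. □

**Lemma 2** *The image of $\pi_C$ is the space $\Phi_C$ of functions of $x_{C\cup Pa(C)}$ whose sum over $x_h$ is zero for each sink $h$ of $C$.*

**Proof:** Let $C=\{v\}$. The image lies in $\Phi_{\{v\}}$. Differences of point masses at two response functions that disagree at one parent configuration map to a spanning set of $\Phi_{\{v\}}$. So for general $C$ the image is spanned by the products $\prod_{v\in C}w_v$ with $w_v\in\Phi_{\{v\}}$. These lie in $\Phi_C$, because for a sink $h$ only $w_h$ involves $x_h$.

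Conversely, $C\cup Pa(C)$ is the disjoint union of $Pa(C)$ and the sinks of $C$. So $\Phi_C$ is spanned by the products $\prod_{h}e_h(x_h)\prod_{u\in Pa(C)}g_u(x_u)$, where $h$ runs over the sinks and each $e_h$ has sum zero. For each other $u\in C$, choose a function $e_u(x_u)$ that has sum zero and vanishes nowhere. Put $e_u=1$ for $u\notin C$. Choose a child $c(u)\in C$ for each $u\in Pa(C)$. Then
$$w_v=e_v\prod_{u:\,c(u)=v}g_u/e_u$$
lies in $\Phi_{\{v\}}$, and $\prod_{v\in C} w_v$ is the given product. □

**Lemma 3** *For every $\tau\in\Theta_G$:*

1. *the average of $Q_S$ over $x_h$ is $Q_{S\setminus h}$ whenever $h$ is a sink of $S$;*
2. *$Q_S=\prod_{D\in\mathcal D(S)}Q_D$.*

*For each reachable $S$ there is an expression $F_S$, built from positive constants and the values of $P$ by sums, products and quotients, such that $Q_S=F_S(P_\mu)>0$ in every signed model $\mu$.*

**Proof:** The argument of [Tian and Pearl, 2002] does not need nonnegative weights. Part 1 holds because no $r_v$ with $v\in S$ depends on $x_h$. Part 2 follows from (2).

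For the last claim, start from $Q_V=|\mathcal X_V|P_\mu$. Part 1 handles the deletion of a sink. Now let $D$ be a district of a reachable set $S$. List $S$ in topological order as $v_1,v_2,\dots$, and put $S_i=\{v_1,\dots,v_i\}$. Each $Q_{S_i}$ is an average of $Q_S$, so it is positive. Since $Q_{S_i}=Q_{S_i\cap D}\,Q_{S_i\setminus D}$, both factors are nonzero, and telescoping gives
$$Q_D=\prod_{v_i\in D}Q_{S_i}/Q_{S_{i-1}}.\qquad\square$$

**Proof of Theorem 4:** Let $\tau=\rho_G(P,\eta)$, and let $Q$ denote its c-factors. We show by induction on $|C|$ that $Q_C=F_C(P)$ for intrinsic $C$.

Since $F_C(P)$ is the c-factor of some signed model inducing $P$, it depends only on $x_{C\cup Pa(C)}$. So does $Q_C^-$. Let $h$ be a sink of $C$. By Lemma 3, the average of $F_C(P)$ over $x_h$ is $\prod_{D\in\mathcal D(C\setminus h)}F_D(P)$. These districts are intrinsic, so the product equals $Q_{C\setminus h}$ by induction. The average of $Q_C^-$ is also $Q_{C\setminus h}$, by Lemmas 2 and 3. Hence $F_C(P)-Q_C^-\in\Phi_C$. By (3) and Lemma 2, $\pi_C\tau_C=F_C(P)-Q_C^-$, as required.

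The districts of $V$ are intrinsic, so $Q_V=|\mathcal X_V|P$. If $\eta$ induces $P$, then by induction every correction term in (3) is zero. □

Call a set $N$ *blanketed by $Y$* if
$$N\subseteq Pa(Y)\cap Sp(Y),\qquad Pa(N)\subseteq Pa(Y),\qquad Sp(N)\subseteq Sp(Y)\cup\{Y\}.$$
The next two lemmas remove either half of a confounded edge. Related rules for causal models, under conditions on the latent variables, appear in [Evans, 2016] and [Henson et al., 2014].

**Lemma 4** *Let $N$ be blanketed by $Y$ in $G$, and obtain $G'$ by deleting all bi-directed edges between $N$ and $Y$. Then $G'$ is Markov equivalent to $G$, and $\mathcal P(G')=\mathcal P(G)$.*

**Proof:** The two diagrams have the same ancestral sets, and agree on those that omit $Y$. Let $S$ be an ancestral set containing $Y$. A district $D$ of $S$ in $G'$ that meets $N$ and omits $Y$ lies inside $N$, since otherwise it would contain a spouse of $Y$ in $G'$. Thus $D\cup Pa(D)\subseteq Pa(Y)$. Passing to $G$ only merges such districts with that of $Y$, so the undirected graph in Theorem 1 is unchanged. This proves equivalence.

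Clearly $\mathcal P(G')\subseteq\mathcal P(G)$. Let $P\in\mathcal P(G)$. We first choose a signed model of $G$ inducing $P$ whose c-factors vanish nowhere. In (3), $Q_C$ is positive when $C$ is intrinsic. When $C$ is not intrinsic, choose $\eta_C$ so that $\pi_C\eta_C$ is a large multiple of a nowhere vanishing member of $\Phi_C$. A product over $C$ of nowhere vanishing functions with sum zero is such a member. All other c-factors are products of those of connected sets. Write $m_C=\pi_C\tau_C$ for this model.

Let $\Gamma(C)=C\cup Sp(C)$ in $G$, and define $\Gamma'$ in the same way in $G'$. Grouping the terms of (2) by the district that contains $Y$ gives
$$Q_V=Q_{V\setminus Y}+\sum_{C\ni Y,\ C\text{ connected}}m_C\,Q_{V\setminus\Gamma(C)}. \tag{5}$$

For $C$ in this sum, put $E=C\setminus N$. A bi-directed path in $C$ from a node of $E$ to $Y$ can be cut short just before it first enters $N$, since its node there is a spouse of $Y$. So $E$ is connected in $G'$.

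Because $N\cup Sp(N)\subseteq\Gamma(\{Y\})$, we have $\Gamma(C)=\Gamma(E)=\Gamma'(E)\cup N$. Put $N_E=N\setminus\Gamma'(E)$. Then $V\setminus\Gamma'(E)$ is the disjoint union of $V\setminus\Gamma(E)$ and $N_E$, and no bi-directed edge joins these two sets. Hence
$$Q_{V\setminus\Gamma'(E)}=Q_{V\setminus\Gamma(E)}\,Q_{N_E}. \tag{6}$$

For each set $E$ connected in $G'$, define
$$m'_E=\begin{cases}m_E&\text{if }Y\notin E,\\[2pt] \dfrac{1}{Q_{N_E}}\displaystyle\sum_{C:\,C\setminus N=E}m_C&\text{if }Y\in E\text{ and }E\cap N=\emptyset,\\[2pt] 0&\text{otherwise,}\end{cases}$$
where $C$ runs over sets connected in $G$.

We check that $m'_E\in\Phi_E$ in the middle case. Since $N\cup Pa(N)\subseteq Pa(Y)$, this function depends only on $x_{E\cup Pa(E)}$. A sink $h$ of $E$ is not a parent of $Y$, so it lies outside $N\cup Pa(N)$. Therefore $h$ is a sink of every $C$ in the sum, and $Q_{N_E}$ does not involve $x_h$. So $m'_E$ sums to zero over $x_h$.

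By Lemma 2 there is $\tau'\in\Theta_{G'}$ with $\pi_E\tau'_E=m'_E$ for all $E$. The c-factors of sets omitting $Y$ are unchanged. By (6), the right side of (5) is the same for $\tau'$ in $G'$ as for $\tau$ in $G$. Thus $\tau'$ induces $P$. □

**Lemma 5** *Let $\{X\}$ be blanketed by $Y$ in $G$, and obtain $G'$ by deleting $X\to Y$. Then $\mathcal P(G')=\mathcal P(G)$.*

**Proof:** Take a signed model of $G$. In each tuple $r$, substitute $r_X(x)$ for the argument $x_X$ of $r_Y$. The new function depends only on $Pa(Y)\setminus\{X\}$, and the induced distribution is unchanged.

Let $A,B$ be as in Definition 4. Nothing changes unless one of them, say $A$, contains $Y$. In that case $B$ contains neither $X$ nor a spouse of $X$. So the old margin on $A\cup\{X\}\cup B$ is the product of its margins on $A\cup\{X\}$ and $B$. The substitution acts only on the first factor, so the new margin on $A\cup B$ is a product as well. The reverse inclusion is clear. □

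The completion used next resembles the maximal arid projection of [Shpitser et al., 2018].

**Lemma 6** *Every $G\in\mathcal C$ is contained in a diagram $H\in\mathcal C$ that reduces to a MAG $M\in\mathcal C$ by deletions as in Lemma 4. In particular, $\mathcal P(H)=\mathcal P(M)$.*

**Proof:** Obtain $H$ from $G$ by applying two rules to all distinct nodes $U,W$.

(a) Add $U\leftrightarrow W$ if $U$ and $W$ lie in one district of $An(\{U,W\})$.

(b) Add $U\to W$ if $U\in D\cup Pa(D)$, where $D$ is the district of $W$ in $An(W)$.

The rules preserve the ancestor relation. In each ancestral set they also preserve the districts $D$ and the sets $D\cup Pa(D)$. So $H\in\mathcal C$ by Theorem 1, and applying the rules to $H$ adds nothing.

Let $N_Y=Pa(Y)\cap Sp(Y)$ in $H$. By (b), $N_Y$ contains every spouse of $Y$ that is an ancestor of $Y$, and $Pa(N_Y)\subseteq Pa(Y)$. By (a), $Sp(N_Y)\subseteq Sp(Y)\cup\{Y\}$. So $N_Y$ is blanketed by $Y$.

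Take the nodes $Y$ in topological order, and delete the bi-directed edges between $N_Y$ and $Y$. Earlier deletions do not touch $Y$, so $N_Y$ is still blanketed when its turn comes. Call the result $M$.

It remains to see that $M$ is the MAG of Theorem 2. If $U$ is a proper ancestor of $W$, an inducing path between them lies in $An(W)$ and has an arrowhead at $W$. So one exists in $G$ exactly when (b) applies. If neither node is an ancestor of the other, an inducing path has arrowheads at both ends. So one exists exactly when (a) applies. □

**Lemma 7** *If MAGs $M,M'\in\mathcal C$ differ by a single edge replacement, then some $K\in\mathcal C$ reduces to each of them by deletions as in Lemmas 4 and 5. In particular, $\mathcal P(M)=\mathcal P(K)=\mathcal P(M')$.*

**Proof:** Let $M$ contain $X\to Y$ and let $M'$ contain $X\leftrightarrow Y$. Working in $M$, let $N$ be the district of $X$ in $Pa(Y)$.

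Let $W\notin N$ be a parent or spouse of some $U\in N$. Then $W\ne Y$, because $U\to Y$ and $M$ is a MAG. We claim that $W$ is a parent or spouse of $Y$. If the edge is $W\to X$, this follows from $Pa(X)\subseteq Pa(Y)$. Otherwise, extend the edge by a bi-directed path from $U$ to $X$ inside $N$. No node of $N$ is a spouse of $Y$, so Theorem 3 gives the claim.

If $W\to U$, then $W$ is an ancestor of $Y$, and so it is a parent of $Y$. If $W\leftrightarrow U$, then $W$ is a spouse of $Y$, since a parent would belong to $N$.

Obtain $K$ from $M$ by adding $U\leftrightarrow Y$ for all $U\in N$. We have shown that $N$ is blanketed by $Y$ in $K$. So Lemma 4 reduces $K$ to $M$ and shows that $K\in\mathcal C$.

The set $\{X\}$ is also blanketed by $Y$ in $K$, so Lemma 5 deletes $X\to Y$. There is no other directed path from $X$ to $Y$, so $X\notin Pa(N)$. Thus $N\setminus\{X\}$ is still blanketed after this deletion, and Lemma 4 then gives $M'$. □

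**Proof of Theorem 5:** Part 1 follows from Lemmas 6 and 7 and Theorem 3.

For part 2, let $\mu$ and $\mu'$ induce $P$. By Lemma 6 they are signed models of diagrams $H,H'\in\mathcal C$ that contain MAGs $M,M'\in\mathcal C$. Join these by single edge replacements $M=M_1,\dots,M_k=M'$. By part 1, each $M_i$ has a signed model $\mu_i$ inducing $P$. Consider the sequence
$$\mu,\ \mu_1,\ \dots,\ \mu_k,\ \mu'. \tag{7}$$
Any two consecutive terms are signed models of one diagram $G\in\mathcal C$ that contains a MAG of $\mathcal C$. This diagram is $H$, $H'$, or one given by Lemma 7. If the two terms have coordinates $\tau,\tau'\in\Theta_G$, then by Theorem 4 the path $s\mapsto\rho_G(P,(1-s)\tau+s\tau')$ joins them. □

The next lemma is the dichotomy for a single diagram. Its analogue for linear models is false, since there a coefficient may be determined up to finitely many values without being identifiable [Foygel et al., 2012].

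**Lemma 8** *Let $q=a/b$, and let $\Delta_G$ be as in (4). If $\Delta_G\equiv0$, then $q$ takes the same value at any two signed models of $G$ that induce the same distribution and at which it is defined. Otherwise, case 2 of Theorem 6 holds for $G$.*

**Proof:** By Lemma 3, $\Delta_G$ is a ratio of polynomials whose denominator is nonzero whenever $P_\tau>0$. Suppose that the numerator is the zero polynomial. If $\tau$ and $\tau'$ induce the same distribution, then $\rho_G(P_\tau,\tau')=\tau'$. So $\Delta_G(\tau,\tau')=0$ gives $q(\tau)=q(\tau')$.

Suppose instead that the numerator is not zero. Then $b$ does not vanish identically on $\Theta_G$. Each of the following conditions on $\tau$ fails only within a proper algebraic subset of $\Theta_G$:

- $b(\tau)\neq0$;
- the polynomial $\Delta_G(\tau,\cdot)$ is not zero;
- $P_\tau$ is faithful to $G$.

For the last condition, the independences implied by $G$ are polynomial equations that hold on the open set of Lemma 1, hence everywhere. Every other independence fails at a faithful causal model.

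By Lemma 1 we can therefore choose $\tau$ satisfying all three conditions in the interior of the set of causal models. There is $\eta$ arbitrarily close to $\tau$ with $\Delta_G(\tau,\eta)\neq0$. The path $s\mapsto\rho_G(P_\tau,(1-s)\tau+s\eta)$, for $0\le s\le1$, starts at $\tau$ and stays close to it. So it consists of causal models inducing $P_\tau$ at which $q$ is defined. The values of $q$ at its ends differ, so $q$ takes every value between them. □

**Proof of Theorem 6:** The two cases exclude each other. Suppose that case 2 fails. By Lemma 8, $\Delta_G\equiv0$ for all $G\in\mathcal C$. Let $\mu,\mu'$ be signed models of diagrams in $\mathcal C$ that induce the same $P$ and at which $q$ is defined. We show that $q(\mu)=q(\mu')$.

Call a distribution *good* if every MAG in $\mathcal C$ has a signed model inducing it at which $q$ is defined. If $P$ is good, choose such models as the $\mu_i$ in (7). By Lemma 8, consecutive terms give $q$ the same value, and we are done.

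For general $P$, take $H,H'$ as in the proof of Theorem 5, and let $\tau\in\Theta_H$ and $\tau'\in\Theta_{H'}$ be the coordinates of $\mu$ and $\mu'$. Recall that $\mathcal P(H)=\mathcal P(H')=\mathcal P(M)$ for every MAG $M\in\mathcal C$. For each such $M$, fix a causal model $\eta_M$ with $b(\eta_M)\ne0$. The rational function
$$\theta\mapsto b\big(\rho_M(P_\theta,\eta_M)\big)$$
on the signed models $\theta$ of $H$ is nonzero at any $\theta$ inducing $P_{\eta_M}$, and such a $\theta$ exists. So it is nonzero on a dense open set.

There are finitely many MAGs, so there are signed models $\theta_n\to\tau$ of $H$ with $P_{\theta_n}$ good. The signed models $\theta_n'=\rho_{H'}(P_{\theta_n},\tau')$ induce $P_{\theta_n}$ and converge to $\tau'$. For large $n$, $q$ is defined at both, and so $q(\theta_n)=q(\theta'_n)$. Taking limits gives $q(\mu)=q(\mu')$.

This proves identifiability. Taking $\mu'=\rho_M(P_\mu,\eta)$, as Theorems 4 and 5 permit, gives the formula. □

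**Proof of Theorem 7:** Let $\mathcal C$ be the class of the diagram $G_0$ with edges
$$I_1\to T\leftarrow I_2,\qquad T\to A,X,B,\qquad A\leftarrow X\to B,\qquad Y\leftrightarrow A,X,B,\qquad I_3\to Y.$$
Write $X_t,A_t,B_t$ for the values under the intervention $T=t$, and let
$$q=P(X_0=1,\ X_1=A_1).$$
Define the *ideal law* given $T$ as follows. The variables $X,A,B$ are independent fair bits. If $T=0$ then $Y=\mathbf 1\{X=1,\,A=B\}$, and if $T=1$ then $Y=\mathbf 1\{X=A=B\}$.

*Two models.* Let $\alpha,\beta,\xi$ be independent fair bits. Put $A^*=\alpha$, $B^*=\beta$ and $Y^*=\xi\cdot\mathbf 1\{\alpha=\beta\}$. If $T=0$, put $X^*=\xi$. If $T=1$, put $X^*=1\oplus\xi\oplus\alpha$ in the first model and $X^*=1\oplus\xi\oplus\beta$ in the second. In both models the starred variables have the ideal law.

Independently of these bits, take a causal model of $G_0$ with a faithful distribution. Let $I_1,I_2,I_3,T$ follow its mechanisms. Let each of $X,A,B,Y$ independently follow its mechanism with probability $\varepsilon$, and take the starred value otherwise.

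We obtain causal models of $G_0+(X\leftrightarrow A)$ and $G_0+(X\leftrightarrow B)$. Both diagrams lie in $\mathcal C$ by Lemma 4. The two models induce the same distribution $P_\varepsilon$, which is positive for $\varepsilon>0$. It is polynomial in $\varepsilon$ and faithful at $\varepsilon=1$, so it is faithful for all but finitely many $\varepsilon$. Its law of $(X,A,B,Y)$ given $T$ is within total variation distance $4\varepsilon$ of the ideal law.

*The diagrams of the class.* Let $G\in\mathcal C$. Every nonadjacent pair of $G_0$ is m-separated by $\emptyset$, $\{T\}$ or $\{T,X\}$, so it is nonadjacent in $G$. No node of $G$ is isolated, so $I_1$ and $I_2$ are adjacent to $T$, and $I_3$ is adjacent to $Y$.

Since $I_1$ and $I_2$ are marginally separated, their edges have arrowheads at $T$. Since $T$ separates $I_1$ from $A,X,B$, every edge between $T$ and these nodes is directed out of $T$. The node $T$ is marginally m-connected to each of $A,X,B$, so it is an ancestor of each. None of them is a parent of $Y$, because $T$ and $Y$ are marginally separated. None is a child of $Y$, because they are marginally separated from $I_3$.

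It follows that, in any causal model of $G$, $Y$ is unaffected by $T$, and $(X_t,A_t,B_t,Y)$ has the observed law given $T=t$. Finally, $\{T,X\}$ separates $A$ from $B$. So at least one of the following holds.

(I) No edge between $X$ and $B$ has an arrowhead at $X$.

(II) No edge between $X$ and $A$ has an arrowhead at $X$.

*The value of $q$.* Take a causal model of $G$ whose observed laws given $T$ are within $5\varepsilon$ of the ideal law. The constants in the $O(\varepsilon)$ terms below are absolute.

In case (I), $X_t$ and $A_t$ are functions of $(R_X,R_A)$, and $R_B$ is independent of this pair. Hence
$$P(R_B(t,x)=1)=P(B_t=1\mid X_t=x)=\tfrac12+O(\varepsilon).$$
Each of the events $\{X_0=1,\,A_0=B_0\}$ and $\{X_1=A_1=B_1\}$ differs from $\{Y=1\}$ on a set of probability $O(\varepsilon)$. So their conditional probabilities given $(R_X,R_A)$ differ by $O(\varepsilon)$ in mean absolute value. These conditional probabilities are
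$$\tfrac12\mathbf 1\{X_0=1\}+O(\varepsilon)\qquad\text{and}\qquad\tfrac12\mathbf 1\{X_1=A_1\}+O(\varepsilon).$$
Thus $\{X_0=1\}$ and $\{X_1=A_1\}$ differ on a set of probability $O(\varepsilon)$, and $q=\frac12+O(\varepsilon)$.

In case (II), $X_0$ and $X_1$ are functions of $(R_X,R_B)$, and $R_A$ is independent of this pair. Given the pair, the event $A_1=X_1$ has probability $\frac12+O(\varepsilon)$. So $q=\frac14+O(\varepsilon)$.

Our first model falls under (I) and our second under (II). Choosing $\varepsilon$ small proves part 1.

For part 2, let $f$ be a smooth function of $P$ with $f(P_\varepsilon)=1$ that vanishes unless the laws given $T$ are within $5\varepsilon$ of the ideal law. Let $\psi$ be a smooth function equal to $0$ below $0.3$ and to $1$ above $0.45$. For small $\varepsilon$, the query $f(P_\mu)\,\psi(q(\mu))$ equals $f(P_\mu)$ in every diagram satisfying (I), and equals $0$ in every diagram satisfying (II). So it is identifiable in each diagram. It takes the values $1$ and $0$ at our two models. □

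**Proof of Theorem 8:** Lemmas 4 and 5 have linear versions that change only the equation of $Y$.

In the setting of Lemma 4, replace the error $\epsilon_Y$ by its residual after regression on the errors of $N$. Those errors are linear combinations of the variables in $N\cup Pa(N)\subseteq Pa(Y)$, so $Y$ acquires no new parent. The residual is uncorrelated with the errors of $N$. It remains uncorrelated with the errors of the other nodes that are not spouses of $Y$, since these lie outside $N\cup Sp(N)$.

In the setting of Lemma 5, substitute the equation of $X$ into that of $Y$. This adds a multiple of $\epsilon_X$ to $\epsilon_Y$, and creates no new parent or spouse.

Both steps leave the observed variables unchanged. By Lemmas 6 and 7 and Theorem 3, they carry any linear model of a diagram in $\mathcal C$ to a linear model of one fixed MAG in $\mathcal C$. Each step lies within a diagram $H$ or $K$ of those lemmas.

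In a MAG, each error is uncorrelated with the errors of the proper ancestors of its node, and hence with the parents. So the coefficients are regression coefficients, and the covariance matrix determines the model. Both given models are therefore carried to the same one. Reversing one of the two sequences completes the proof. □

# References

[Abramsky and Brandenburger, 2011] S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New Journal of Physics*, 13:113036, 2011.

[Balke and Pearl, 1994] A. Balke and J. Pearl. Counterfactual probabilities: Computational methods, bounds and applications. In *Uncertainty in Artificial Intelligence*, 1994.

[Bellot, 2024] A. Bellot. Towards bounding causal effects under Markov equivalence. In *Uncertainty in Artificial Intelligence*, 2024.

[Chickering, 1995] D.M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

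[Correa et al., 2021] J. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. In *Advances in Neural Information Processing Systems*, 2021.

[Evans, 2016] R.J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

[Evans, 2018] R.J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

[Foygel et al., 2012] R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40:1682–1713, 2012.

[Henson et al., 2014] J. Henson, R. Lal, and M.F. Pusey. Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*, 16:113043, 2014.

[Jaber et al., 2018] A. Jaber, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence. In *Uncertainty in Artificial Intelligence*, 2018.

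[Jaber et al., 2019] A. Jaber, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Completeness results. In *International Conference on Machine Learning*, 2019.

[Jaber et al., 2022] A. Jaber, A. Ribeiro, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Calculus, algorithm, and completeness. In *Advances in Neural Information Processing Systems*, 2022.

[Lee and Hershberger, 1990] S. Lee and S. Hershberger. A simple rule for generating equivalent models in covariance structure modeling. *Multivariate Behavioral Research*, 25:313–334, 1990.

[Maathuis et al., 2009] M.H. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37:3133–3164, 2009.

[Meek, 1995] C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1995.

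[Park and Lee, 2026] M.W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.

[Pearl, 2000] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[Richardson, 2003] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

[Richardson and Spirtes, 2002] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

[Richardson et al., 2023] T.S. Richardson, R.J. Evans, J.M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51:334–361, 2023.

[Shpitser and Pearl, 2008] I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9:1941–1979, 2008.

[Shpitser et al., 2018] I. Shpitser, R.J. Evans, and T.S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *Uncertainty in Artificial Intelligence*, 2018.

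[Tian, 2005] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1428.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, 2002.

[Zhang and Spirtes, 2005] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *Uncertainty in Artificial Intelligence*, 2005. arXiv:1207.1419.
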